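\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsthm,amsmath,amssymb,bm,natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{hyp}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Bn}{\mathbb B_n}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\bi}{\bm i}
\newcommand{\ba}{\bm a}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Size}{\mathrm{Size}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\rlo}{\underline{\rho}}
\newcommand{\rup}{\overline{\rho}}

\title{Size Bounds for the Bootstrap of Nearly Degenerate\\ Exchangeable Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pigeonhole bootstrap gives valid tests for non-degenerate exchangeable arrays. Under degeneracy it tends to overstate variances, which suggests that these tests remain conservative. We show that near degeneracy they need not. For every nominal level $\alpha<1/2$ and every $\eps>0$, we construct dyadic block models in which the bootstrap Kolmogorov--Smirnov test of Davezies, D'Haultf\oe uille and Guyonvarch rejects a true null with limiting probability at least $1/2+\alpha-\eps$. The models are root-$n$ perturbations of the unit-level variables of a fixed array. Over all such perturbations and all finite classes of square-integrable functions, the asymptotic size of the sup-norm test is at most $1/2+2\alpha$. In the same setting, we determine the limit of the worst-case size as $\alpha\to0$, for arrays of any dimension $k\geq2$ and exchangeable unit weights with bounded moments. For dyadic data it is $1$, $1/2$ or $0$, according to whether the variance of the weights is below, equal to or above one. For $k\geq3$ it is $1$, unless this variance is one, in which case it is $1-e^{-\Theta(k)}$.

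\textbf{Keywords:} exchangeable arrays, bootstrap, degeneracy, asymptotic size.
\end{abstract}

\section{Introduction}

Observations on pairs of units, such as trade flows, are typically dependent when the pairs overlap. A simple way to allow for this is to resample the units and keep the pairs that they form. This is the pigeonhole bootstrap of \cite{mccullagh} and \cite{owen}. \cite{ddg}, DDG hereafter, prove that it is consistent for the whole empirical process of an exchangeable array, and they use it in a Kolmogorov--Smirnov (KS) test of the stability of world trade. Their theorems justify such tests when the limit process is non-degenerate, that is, when unit-level effects dominate the sampling error. They leave inference without this condition open. Since the strength of these effects is unknown in practice, it matters how the tests behave when the effects are weak.

\medskip
The available evidence is mostly reassuring. As with U-statistics \citep{bretagnolle,arcones}, the bootstrap is inconsistent under degeneracy, but its variance errs upwards \citep{owen,oweneckles}. DDG note that it is three times too large with i.i.d. data, and their intervals overcover in a degenerate simulation design. Existing lower bounds concern exact inference on a mean under two-way clustering. \cite{menzel} shows that the sampling distribution cannot be estimated uniformly well, and \cite{hlsw} bound from below the length of uniformly exact intervals. Neither result prevents the pigeonhole bootstrap from being conservative. Other procedures with uniform guarantees for finite-dimensional parameters are studied by \cite{menzel}, \cite{ddg25} and \cite{leminh}. Closest to us, \cite{hls} obtain a uniformly valid band for the empirical process of a two-way array by switching to a larger critical value near degeneracy. They also show that a test calibrated to the degenerate law can overreject. We know of no result on the worst-case size of the pigeonhole bootstrap for sup-norm statistics.

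\medskip
In this paper, we show that this size exceeds one half at every nominal level $\alpha<1/2$. The worst case is taken over root-$n$ perturbations of the unit-level variables of a fixed array, and over finite classes of square-integrable functions. For dyadic data, it lies between $1/2+\alpha$ and $1/2+2\alpha$, so between 55\% and 60\% for a nominal 5\% test. The lower bound already holds for the KS test of DDG, in block models whose marginal distribution does not depend on $n$. It carries over to two-way clustering. For a fixed dyadic array and a finite class, by contrast, the limiting rejection probability is at most $2\alpha$.

\medskip
We also ask whether other weights do better. Suppose that units receive exchangeable weights with variance $\lambda^2$ and bounded moments. The pigeonhole bootstrap has $\lambda=1$, drawing $m$ units out of $n$ gives $\lambda^2=n/m$, and the multiplier bootstrap is the limit $\lambda=0$. Once rescaled, all these schemes have the same limit for non-degenerate arrays. Yet as $\alpha\to0$, their worst-case sizes tend to the following values.
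\begin{center}
\begin{tabular}{lccc}
Dimension of the array & $\lambda<1$ & $\lambda=1$ & $\lambda>1$\\ \hline
$k=2$ & $1$ & $1/2$ & $0$\\
$k\geq3$ & $1$ & $\vartheta_{k-1}$ & $1$\\ \hline
\end{tabular}
\end{center}
Here $\vartheta_d$ is the supremum of the probability that a Gaussian polynomial of degree at most $d$ falls below its mean. Thus the usual bootstrap for dyadic data sits exactly at the boundary of the schemes that can be repaired by lowering the nominal level. With $k\geq3$, no scheme of this family can be repaired in that way.

\medskip
To obtain these results, we first reduce the problem to one about Gaussian polynomials. This step adapts the limit theory of \cite{jansonnowicki} to weighted sums. It uses drifting sequences as in \cite{andrews}, and independent bootstrap replicates as in \cite{bucher}. The lower bounds rely on the fact that a rescaled Gaussian sample fills a ball \citep{fisher}, and on the sensitivity of maxima to skewness, which is familiar from the high-dimensional bootstrap \citep{dengzhang}. The new ingredient is a common factor that cancels from the test statistic but shifts its entire bootstrap distribution. The upper bounds come from convexity and symmetry, and so do not depend on the number of functions.

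\medskip
Section \ref{sec:main} introduces the model and states the bounds for dyadic data. Section \ref{sec:ext} treats other weights, arrays of higher dimension and two-way clustering. Appendix \ref{app:lem} states four lemmas, and Appendices \ref{app:main} and \ref{app:ext} contain all the proofs.

\section{The set up and main results}\label{sec:main}

\subsection{Set up}

Let $[n]=\{1,\dots,n\}$ and let $\I_{n,r}$ be the set of $r$-tuples of distinct elements of $[n]$. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal cdf. A dissociated, jointly exchangeable array of dimension $k\geq2$ can be written as
$$Y_{\bi}=\tau(U_{\bi}),\qquad U_{\bi}=\big(U_{\{i_l:\,l\in J\}}\big)_{\emptyset\neq J\subset[k]},$$
where the latent variables $U_J$ are i.i.d. and uniform on $[0,1]$ \citep{aldous,hoover,kallenberg}. We denote this law by $\PP_0$ and perturb the unit-level variables only.

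\begin{hyp}\label{as:dgp}
\begin{enumerate}
\item[(i)] Under $\PP_n$, the $U_J$ are independent. They are uniform if $J$ has at least two elements, and have density $1+h_n/\sqrt n$ otherwise. The $h_n$ are uniformly bounded and converge to some $h$ in $L^2[0,1]$.
\item[(ii)] The maps $\tau$ and $f=(f_1,\dots,f_D)$ do not depend on $n$, and $\E_0\|f(Y_{1,\dots,k})\|^2<\infty$.
\item[(iii)] The null hypothesis $\E_nf(Y_{1,\dots,k})=0$ holds for all large $n$.
\end{enumerate}
\end{hyp}

Under each $\PP_n$ the array is again dissociated and jointly exchangeable, and the law of the sample $(Y_{\bi})_{\bi\in\I_{n,k}}$ is contiguous to its law under $\PP_0$. A fixed array corresponds to $h_n=0$. The bootstrap uses weights of the following kind.

\begin{hyp}\label{as:w}
For each $n$, the vector $(\xi_1,\dots,\xi_n)$ is exchangeable and independent of the $U_J$. For all $p\geq1$, $\sup_n\E|\xi_1|^p<\infty$. In probability, $\bar\xi=n^{-1}\sum_i\xi_i\to0$ and $n^{-1}\sum_i\xi_i^2\to1$.
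\end{hyp}

For $\lambda>0$, let $W_i=1+\lambda\xi_i$ and $\omega_{\bi}=(W_{i_1}\cdots W_{i_k}-1)/\lambda$. For $\lambda=0$, let $\omega_{\bi}=\xi_{i_1}+\dots+\xi_{i_k}$. Define
$$\Pn f=\frac{(n-k)!}{n!}\sum_{\bi\in\I_{n,k}}f(Y_{\bi}),\qquad \Bn f=\frac{(n-k)!}{n!}\sum_{\bi\in\I_{n,k}}\omega_{\bi}f(Y_{\bi}).$$
The bootstrap of DDG is the case where $\lambda=1$ and $(W_1,\dots,W_n)$ is multinomial. Bayesian bootstrap weights and i.i.d. Poisson or exponential weights with mean one also have $\lambda=1$.

\medskip
Let $T_n=\|\Pn f\|$ and $T_n^*=\|\Bn f\|$. The test rejects when $T_n$ exceeds $c_n(\alpha)$, the smallest $(1-\alpha)$-quantile of $T_n^*$ given the data. Its worst-case size is
$$\Size_{k,\lambda}(\alpha)=\sup\ \limsup_{n\to\infty}\ \PP_n\big(T_n>c_n(\alpha)\big),$$
where the supremum is over all $D$, $f$, $\tau$ and $(h_n)$ satisfying Assumption \ref{as:dgp}. Our bounds depend on the weights only through $\lambda$.

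\subsection{A lower bound for the Kolmogorov--Smirnov test}

A single function already shows that the pigeonhole bootstrap is not always conservative. Let $Y_{i_1,i_2}=X_{i_1}X_{i_2}$, where the $X_i$ are i.i.d. signs with mean $2/\sqrt n$. Then $n^{-1/2}\sum_iX_i$ tends in law to $x\sim\mathcal N(2,1)$. After multiplication by $n$, the error of the sample mean tends to $x^2-5$. Its bootstrap version tends to $(x+V)^2-x^2-1$, where $V$ is an independent standard normal variable. If $|x|\leq0.79$, the limiting p-value is $\PP(|x+V|\geq\sqrt6\mid x)<0.05$. Since $\PP(|x|\leq0.79)>0.11$, Lemmas \ref{lem:p} and \ref{lem:wick} show that the symmetric 95\% interval has limiting coverage below 89\%.

\medskip
One might hope to correct such an error by using a smaller $\alpha$. This cannot work for the KS test. In that test, $k=2$ and $Y_{\bi}=(Y_{\bi}^1,Y_{\bi}^2)$ records a flow at two dates. The null is that both components have the same distribution, and the functions are
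$$f_t(y^1,y^2)=\ind\{y^1\leq t\}-\ind\{y^2\leq t\},\qquad t\in\R.$$
We say that the array is a \emph{block model} if $U_{\{i\}}$ assigns unit $i$ to one of finitely many types, each with positive probability, and $Y_{i_1,i_2}$ is a function of the types of $i_1$ and $i_2$. Only finitely many $f_t$ are then distinct on the support. With multinomial weights, $T_n$ and $T_n^*$ are the statistics of Section 4.1 of DDG.

\begin{thm}\label{thm:low}
Suppose that $k=2$, $\lambda=1$ and Assumption \ref{as:w} holds. For every $\alpha\in(0,1/2)$ and $\eps>0$, there is a block model that satisfies Assumption \ref{as:dgp} for the KS functions, in which the distribution of $Y_{1,2}$ does not depend on $n$, and such that
$$\liminf_{n\to\infty}\PP_n\big(T_n>c_n(\alpha)\big)\geq\frac12+\alpha-\eps.$$
\end{thm}

The marginal distribution is fixed and no type becomes rare as $n$ grows. The failure is therefore not due to unobserved tails, as it is in \cite{bahadur}. Nor does it contradict the theorems of DDG, which concern a fixed array.

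\medskip
The proof is in Section \ref{sub:low}, and its idea is as follows. In the limit, the statistic is the largest absolute value of many terms of the form
$$u_{m1}+u_{m2}+\delta u_{m1}u_{m2}+\eta x(u_{m2}-1),\qquad \delta^2\ll\eta\ll\delta.$$
The $u_m$ are small independent Gaussian vectors, and $x$ is a standard normal variable common to all terms. The term in $\delta$ makes the positive extreme dominate the negative one. That extreme occurs where $u_m\approx(1,1)$, so $x$ cancels and the statistic is close to $2+\delta$. In a bootstrap sample, the resampling noise in $x$ cancels for the same reason. But the maximum now occurs at another index, where the original $u_m$ is close to zero, and the original $x$ does not cancel there. The bootstrap distribution concentrates around $2+\delta+\eta x$. Hence the test rejects whenever $x<0$. A second family of terms supplies the additional probability $\alpha$.

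\subsection{An upper bound}

The constant $1/2$ cannot be increased by using other arrays or other finite classes.

\begin{thm}\label{thm:up}
Suppose that $k=2$, $\lambda=1$, $\alpha\in(0,1/2)$ and Assumptions \ref{as:dgp}--\ref{as:w} hold. Then:
\begin{enumerate}
\item $\limsup_n\PP_n(T_n>c_n(\alpha))\leq1/2+2\alpha$.
\item If $h=0$, and in particular for a fixed array, $\limsup_n\PP_n(T_n>c_n(\alpha))\leq2\alpha$.
\end{enumerate}
\end{thm}

Together, the two theorems give $1/2+\alpha\leq\Size_{2,1}(\alpha)\leq1/2+2\alpha$. The reason for the constant $1/2$ is that the limiting bootstrap process is affine in a symmetric function $Z$ of the data. Its norm cannot be too small at both $Z$ and $-Z$. Part 2 shows that asymptotics under a fixed array do not reveal a distortion of this magnitude.

\section{Extensions}\label{sec:ext}

\subsection{Other bootstrap schemes}

Suppose that $m$ units are drawn with replacement, with $n/m\to\lambda^2\in(0,\infty)$. Let $W_i$ be $n/m$ times the number of draws of unit $i$. Then $\xi_i=(W_i-1)/\lambda$ satisfies Assumption \ref{as:w}, and the division by $\lambda$ in $\omega_{\bi}$ is the usual rescaling of the $m$-out-of-$n$ bootstrap. The case $\lambda=0$ corresponds to the multiplier bootstrap of DDG and \cite{cks}. Their recentering subtracts $k\bar\xi\,\Pn f$ from $\Bn f$, which changes none of the limits in our proofs.

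\begin{thm}\label{thm:lambda}
Suppose that $k=2$, $\alpha\in(0,1)$ and Assumption \ref{as:w} holds.
\begin{enumerate}
\item If $0\leq\lambda<1$, the conclusion of Theorem \ref{thm:low} holds with $1-\eps$ in place of $1/2+\alpha-\eps$. In particular, $\Size_{2,\lambda}(\alpha)=1$.
\item If $\lambda>1$, then $\Size_{2,\lambda}(\alpha)\leq9\,\alpha^{1/(5+2(\lambda-1)^{-2})}$.
\end{enumerate}
\end{thm}

The parameter $\lambda$ multiplies the quadratic part of the bootstrap process. If $\lambda<1$, the bootstrap reproduces too little skewness. If $\lambda>1$, the excess is enough to absorb the effect of the data. Precisely, the limit of the original process is then a convex combination of three shifted or reflected versions of the bootstrap limit, see \eqref{eq:three}. The constants in Part 2 are too large for practical calibration. Its point is that the bound vanishes with $\alpha$, whatever the number of functions.

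\subsection{Polyadic data}

For $d\geq1$, let $\vartheta_d$ be the supremum of $\PP(r(x)<0)$ over standard normal vectors $x$ of any finite dimension and real polynomials $r$ of degree at most $d$ with $\E r(x)=0$. Clearly $\vartheta_1=1/2$, and $r(x)=x_1^2-1$ gives $\vartheta_2>0.68$.

\begin{thm}\label{thm:k}
Suppose that $k\geq3$, $\alpha\in(0,1)$ and Assumption \ref{as:w} holds.
\begin{enumerate}
\item If $\lambda\neq1$, then $\Size_{k,\lambda}(\alpha)=1$.
\item If $\lambda=1$, then $\vartheta_{k-1}\leq\Size_{k,1}(\alpha)\leq\vartheta_{k-1}+3\sqrt\alpha$.
\item For all $d\geq1$, $\ 9^{-d}/4\leq1-\vartheta_d\leq(2/\pi)^{\lfloor d/2\rfloor/2}$.
\end{enumerate}
\end{thm}

Part 1 differs from the dyadic case because a cubic term can shrink both tails at once, so that exaggerating it is also harmful. The lower bounds here use general finite classes of bounded functions, not the KS class.

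\subsection{Separately exchangeable arrays}

Under two-way clustering, we observe $Y_{i_1,i_2}$ for $n_1$ rows and $n_2$ columns drawn independently from two populations. Averages are now taken over all $n_1n_2$ cells. The weights are $\omega_{\bi}=\xi_{i_1}+\xi'_{i_2}+\lambda\xi_{i_1}\xi'_{i_2}$, where $\xi$ and $\xi'$ are independent.

\begin{thm}\label{thm:sep}
Suppose that $\xi$ and $\xi'$ satisfy Assumption \ref{as:w}, and let $\lambda\in[0,1]$, $\alpha\in(0,1/2)$ and $\eps>0$. There is a two-way block model, with row and column type probabilities within $O(n_1^{-1/2})$ and $O(n_2^{-1/2})$ of fixed positive values, that has the following properties. The distribution of $Y_{1,1}$ is fixed and satisfies the null of the KS test. As $\min(n_1,n_2)\to\infty$, the lower limit of the rejection probability is at least $1/2+\alpha-\eps$ if $\lambda=1$, and at least $1-\eps$ if $\lambda<1$.
\end{thm}

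\section{Conclusion}

The non-degeneracy condition behind bootstrap tests for exchangeable arrays cannot be dropped uniformly, even if one accepts conservative inference and a much smaller nominal level. Under the local perturbations considered here, the worst-case size of the dyadic pigeonhole bootstrap tends to exactly $1/2$ as the level tends to zero. Among the schemes we study, the size vanishes with the level only for dyadic data and weights of variance larger than one.

\medskip
These are worst-case statements. The models of Theorem \ref{thm:low} have very many types, and the statistic exceeds its critical value by a small relative amount. Our upper bounds are proved for finite classes and unstudentized statistics. We have not located $\Size_{2,1}(\alpha)$ within $[1/2+\alpha,1/2+2\alpha]$, nor found the best rate in Theorem \ref{thm:lambda}.2.

\appendix
\section{Key lemmas}\label{app:lem}

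The first lemma passes rejection probabilities to the limit. Consider real variables $(T,T^*)$, where $T$ is measurable with respect to a $\sigma$-field $\mathcal D$, called the data. Let
$$\rlo_\alpha(T,T^*)=\PP\big[\PP(T^*\geq T\mid\mathcal D)<\alpha\big],\qquad \rup_\alpha(T,T^*)=\PP\big[\PP(T^*>T\mid\mathcal D)\leq\alpha\big].$$
Let $T^{*1},T^{*2},\dots$ be conditionally independent copies of $T^*$ given the data. We write $(T_j,T_j^*)\Rightarrow(T,T^*)$ if $(T_j,T_j^{*1},\dots,T_j^{*q})$ converges in law to $(T,T^{*1},\dots,T^{*q})$ for every $q$.

\begin{lem}\label{lem:p}
The probability that $T$ exceeds the smallest conditional $(1-\alpha)$-quantile of $T^*$ lies between $\rlo_\alpha(T,T^*)$ and $\rup_\alpha(T,T^*)$. If $(T_j,T_j^*)\Rightarrow(T,T^*)$, then
$$\liminf_j\rlo_\alpha(T_j,T_j^*)\geq\rlo_\alpha(T,T^*),\qquad\limsup_j\rup_\alpha(T_j,T_j^*)\leq\rup_\alpha(T,T^*).$$
\end{lem}

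Our limits involve Wick products $\wick{X_1\cdots X_c}$ of centered, jointly Gaussian variables. We use the following facts \citep[Chapters 3--6]{janson}. A Wick product is a polynomial in its factors, with leading term $X_1\cdots X_c$. It is multilinear and factorizes over independent groups of factors. Conditioning on jointly Gaussian variables replaces each factor by its conditional mean. Adding constants to the arguments of the polynomial amounts to expanding multilinearly and taking the constants outside. The expectation of a product of Wick products is given by the diagram formula: it is the sum, over all pairings of the factors with no pair inside one Wick product, of the products of the covariances. Finally, an $L^1$ limit of Gaussian polynomials of bounded degree lies in a finite sum of Wiener chaoses, and is either constant or has a density \citep{shigekawa}.

\medskip
Let $(\psi_m)_{m\geq0}$ be any orthonormal basis of $L^2[0,1]$ consisting of bounded functions, with $\psi_0=1$. A \emph{pattern} of size $r$ is a family $\gamma=(m_J)_{\emptyset\neq J\subset[r]}$ of nonnegative integers such that its \emph{edges}, the sets $J$ with $m_J\neq0$, cover $[r]$. Put $\psi_\gamma(U_{\bi})=\prod_J\psi_{m_J}(U_{\{i_l:\,l\in J\}})$. Let $\xi^1,\dots,\xi^q$ be independent copies of the weights, and let $\xi^0_i=1$. For a \emph{colouring} $\ba\in\{0,\dots,q\}^r$, define
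$$S_n(\gamma,\ba)=n^{-r/2}\sum_{\bi\in\I_{n,r}}\psi_\gamma(U_{\bi})\prod_{l=1}^r\xi_{i_l}^{a_l}.$$
The edges split a coloured pattern into connected components $(\gamma_1,\ba_1),\dots,(\gamma_c,\ba_c)$. An isomorphism between coloured patterns is a bijection of their vertices that preserves the $m_J$ and the colours. The next lemma is a weighted version of the limit theorem of \cite{jansonnowicki}.

\begin{lem}\label{lem:wick}
Suppose that Assumptions \ref{as:dgp}-(i) and \ref{as:w} hold. There is a centered Gaussian family $Z$, indexed by connected coloured patterns, in which the covariance of two variables is the number of isomorphisms between their indices. Under $\PP_0$, jointly in law and with all mixed moments,
$$S_n(\gamma,\ba)\longrightarrow\wick{Z(\gamma_1,\ba_1)\cdots Z(\gamma_c,\ba_c)}.$$
Under $\PP_n$, the joint convergence in law holds with $Z+\mu$ in place of $Z$. Here $\mu(\gamma,\ba)=\int h\psi_\gamma$ if $\gamma$ has size one and $\ba=0$, and $\mu(\gamma,\ba)=0$ otherwise.
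\end{lem}

The third lemma reduces all upper bounds to finite-dimensional Gaussian problems.

\begin{lem}\label{lem:red}
Suppose that Assumptions \ref{as:dgp}--\ref{as:w} hold. Then either $T_n=0$ almost surely for all large $n$, or, for every $\alpha'>\alpha$,
$$\limsup_n\PP_n\big(T_n>c_n(\alpha)\big)\leq\sup\rlo_{\alpha'}(\|G\|,\|G^*\|).$$
The supremum is over $\R^D$-valued polynomials $G=g(X)$ and $G^*=g^*(X,X^*,X')$ with the following properties. The vectors $X$, $X^*$, $X'$ are finite-dimensional, independent, centered and Gaussian, $X$ is the data, and $X^*$ has the law of $X$. The vector $G$ is centered and not almost surely zero. Moreover:
\begin{enumerate}
\item If $\lambda=1$, then $\E[G^*\mid X^*]=g(X^*)$, and $g^*$ has degree at most $k-1$ in $(X,X')$.
\item If $k=2$, then
\begin{equation}\label{eq:dyadic}
G=\ell(Z)+Q(Z)+N,\qquad G^*=\ell(V)+\lambda\{Q(V)+N^*\}+2A(Z,V)+N'.
\end{equation}
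Here $\ell$ is linear, $A$ is symmetric and bilinear, and $Q(z)=A(z,z)-\E A(Z,Z)$. The vectors $Z$ and $V$ are standard normal, $N$, $N^*$ and $N'$ are centered Gaussian, $N^*$ has the law of $N$, and all five are independent. The data may be taken to be $(Z,N)$. If $h=0$, then either $\ell=0$, or $A$, $N$, $N^*$ and $N'$ all vanish.
\end{enumerate}
\end{lem}

The last lemma evaluates the maxima that appear in the lower bounds. Let $\iota=(1,\dots,1)\in\R^p$.

\begin{lem}\label{lem:max}
Let $u_1,v_1,\dots,u_M,v_M$ be independent $\mathcal N(0,pI_p/(2\log M))$ vectors. Let $F$ be a polynomial on $\R^{2p}$ that is $C$-Lipschitz on the centered ball of radius $\sqrt p$. As $M\to\infty$, $\max_{m\leq M}|\iota'v_m+F(u_m,v_m)|$ converges in probability to a constant $\Lambda$, and
$$0\leq\Lambda-p-\max\{F(0,\iota),-F(0,-\iota)\}\leq C^2/2.$$
\end{lem}

\section{Proofs of the main results}\label{app:main}

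\subsection{Lemma \ref{lem:p}}

If $\PP(T^*\geq T\mid\mathcal D)<\alpha$, the conditional cdf of $T^*$ reaches $1-\alpha$ at a point below $T$, so $T$ exceeds the quantile. If $T$ exceeds the quantile, then $\PP(T^*>T\mid\mathcal D)\leq\alpha$. This proves the first claim.

Let $\varphi:\R\to[0,1]$ be continuous. The $q$-th moment of $\E[\varphi(T_j^*-T_j)\mid\mathcal D_j]$ is $\E\prod_{b\leq q}\varphi(T_j^{*b}-T_j)$. So this bounded variable converges in law to $\E[\varphi(T^*-T)\mid\mathcal D]$. For the first inequality, apply the portmanteau theorem to the open set $(-\infty,\alpha)$ and let $\varphi$ decrease to the indicator of $[0,\infty)$. For the second, apply it to the closed set $(-\infty,\alpha]$ and let $\varphi$ increase to the indicator of $(0,\infty)$. \qed

\subsection{Lemma \ref{lem:wick}}

\paragraph{First step: the weights.} We have $\E\xi_1\xi_2=\E\bar\xi^2+O(1/n)\to0$. For $a\neq b$ both positive, the second moment of $n^{-1}\sum_i\xi_i^a\xi_i^b$ is $(\E\xi_1\xi_2)^2+O(1/n)$. With Assumption \ref{as:w}, this gives $n^{-1}\sum_i\xi_i^a\xi_i^b\to\ind\{a=b\}$ in every $L^p$, for all $a,b\geq0$. By exchangeability, for any fixed $s$,
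\begin{equation}\label{eq:w}
\E\prod_{l=1}^s\xi_l^{a_l}\xi_l^{b_l}=\E\prod_{l=1}^s\Big(\frac1n\sum_i\xi_i^{a_l}\xi_i^{b_l}\Big)+O(1/n)\longrightarrow\prod_{l=1}^s\ind\{a_l=b_l\}.
\end{equation}

\paragraph{Second step: moments under $\PP_0$.} Expand the expectation of a product of sums $S_n$ whose patterns have $R$ vertices in total. Each term is bounded uniformly in $n$, and it partitions the vertices according to equality of their indices. If a vertex is alone in its class, an edge through it gives a centered function of a latent variable that appears nowhere else, so the term vanishes. Partitions with fewer than $R/2$ classes contribute $O(n^{-1/2})$. There remain the pairings of vertices from different sums, each of which accounts for $n^{R/2}(1+o(1))$ terms.

In a pairing, each latent variable appears at most twice. By orthonormality, the expectation over the latent variables is one if each edge is mapped onto an edge of another sum with the same label $m_J$, and zero otherwise. A vertex has a single partner, so two intersecting edges are mapped into the same sum. The pairing therefore maps components onto components. By \eqref{eq:w}, it contributes to the limit only if it also preserves colours. Hence the limit is the sum, over pairings of components from different sums, of the products of their numbers of isomorphisms. This is the diagram formula.

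In particular, the numbers of isomorphisms are limits of covariances, so $Z$ exists. Sums over connected patterns converge jointly to $Z$ by the method of moments. For a general pattern, consider the difference between $S_n(\gamma,\ba)$ and the Wick polynomial evaluated at $S_n(\gamma_1,\ba_1),\dots,S_n(\gamma_c,\ba_c)$. Its second moment is a linear combination of the moments just computed, and so tends to zero.

\paragraph{Third step: change of measure.} The likelihood ratio $L_n=\prod_{i\leq n}(1+h_n(U_{\{i\}})/\sqrt n)$ satisfies
$$\log L_n=n^{-1/2}\sum_ih(U_{\{i\}})-\frac12\int h^2+o_P(1)$$
under $\PP_0$. The two sequences of laws are thus mutually contiguous. Approximating $h$ by finite combinations of the $\psi_m$ shows that $\log L_n$ and the connected sums are jointly asymptotically normal, with covariances $\mu$. Le Cam's third lemma gives the result for connected patterns. The differences considered in the second step remain $o_P(1)$ by contiguity. \qed

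\subsection{Lemma \ref{lem:red}}

\paragraph{First step: the limit.} Letting $n\to\infty$ in Assumption \ref{as:dgp}-(iii) gives $\E_0f(Y_{1,\dots,k})=0$. Neither $\Pn f$ nor $\Bn f$ changes if $f(Y_{\bi})$ is replaced by its average $\bar f(U_{\bi})$ over the permutations of $\bi$. If $\bar f=0$ almost everywhere, then $T_n=0$. Otherwise, expand $\bar f$ in the tensor basis built from the $\psi_m$. Each nonconstant basis function is a pattern placed on a subset of $[k]$. Let $d\geq1$ be the smallest size that occurs.

Suppose that the expansion of a function $\varphi$ involves only sizes $d$ or more. Then $\varphi(U_{\bi})$ and $\varphi(U_{\bm j})$ are orthogonal under $\PP_0$ unless $\bi$ and $\bm j$ share at least $d$ indices. There are $O(n^{2k-d})$ such pairs, so
\begin{equation}\label{eq:var}
n^d\,\E_0\big[|\Pn\varphi|^2+|\Bn\varphi|^2\big]\leq C\,\E_0|\varphi|^2,
\end{equation}
with $C$ independent of $n$ and $\varphi$. The same bound with $d+1$ shows that larger sizes are negligible at rate $n^{d/2}$. For a basis function $\psi_\gamma$ of size $d$, sum first over the $k-d$ unused indices. After normalization, such an index contributes a factor tending to one if it carries no weight, and to zero if it carries a weight $\xi$. The remaining terms are orthogonal when their index sets differ. Hence, up to errors that vanish in $L^2(\PP_0)$,
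\begin{equation}\label{eq:basis}
n^{d/2}\Pn\psi_\gamma=S_n(\gamma,0),\qquad n^{d/2}\Bn\psi_\gamma=\sum_{\ba\in\{0,1\}^d\setminus\{0\}}\lambda^{a_1+\dots+a_d-1}S_n(\gamma,\ba).
\end{equation}

Keep only the first $j$ basis functions of size $d$ in $\bar f$. Lemma \ref{lem:wick} then gives a limit $(G_j,G_j^*)$ under $\PP_n$. The data in this limit are the $Z(\gamma,0)$. Independent copies of the weights give conditionally independent copies of $G_j^*$, because isomorphisms preserve colours. Since $\int h_n=0$ and the $h_n$ are uniformly bounded, $L_n$ is bounded in $L^4(\PP_0)$. By \eqref{eq:var} and the Cauchy--Schwarz inequality, the truncation error vanishes in $L^1(\PP_n)$ as $n$ and then $j$ tend to infinity. By the same bound and Fatou's lemma, $(G_j,G_j^*)$ is Cauchy in $L^1$. Its limit $(G,G^*)$ is therefore the limit in law of $n^{d/2}(\Pn f,\Bn f)$, and
$$n^{d/2}(T_n,T_n^*)\Rightarrow(\|G\|,\|G^*\|).$$

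\paragraph{Second step: centering and ties.} By \eqref{eq:var} and H\"older's inequality, $n^{d/2}\Pn f$ is uniformly integrable under $\PP_n$. The null hypothesis thus gives $\E G=0$.

Suppose that $G=0$. By contiguity, $n^{d/2}\Pn f\to0$ in $\PP_0$-probability. Its squared norm is uniformly integrable, by \eqref{eq:var} and because the truncations have bounded fourth moments. So it tends to zero in $L^2(\PP_0)$. But let $\bar f_{[d]}$ be the part of $\bar f$ placed on $[d]$. By symmetry it is nonzero, and
$$\E_0|\Pn f|^2\geq\binom kd^2\binom nd^{-1}\E_0|\bar f_{[d]}|^2.$$
This is a contradiction, so $G\neq0$.

Every Wick product in $G_j^*$ has a centered factor that is independent of the data. Hence $G^*$ has conditional mean zero given the data. If a coordinate $G_{(l)}$ is not zero, then $G_{(l)}$ and all $G_{(l)}\pm G^*_{(l')}$ are nonconstant, and so have densities. It follows that $\PP(\|G\|=\|G^*\|)=0$. Two applications of Lemma \ref{lem:p} now give
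\begin{align*}
\limsup_n\PP_n(T_n>c_n(\alpha))&\leq\rup_\alpha(\|G\|,\|G^*\|)\leq\rlo_{\alpha'}(\|G\|,\|G^*\|)\\
&\leq\liminf_j\rlo_{\alpha'}(\|G_j-\E G_j\|,\|G_j^*\|).
\end{align*}

\paragraph{Third step: form of the truncations.} It remains to check that $(G_j-\E G_j,G_j^*)$ has the stated form. Its first element is nonzero for large $j$. For the finitely many connected patterns $\gamma$ involved, let $X_\gamma=Z(\gamma,0)$ and $X_\gamma^*=Z(\gamma,(1,\dots,1))$. Let $X'_\gamma$ be the sum of the $Z(\gamma,\ba)$ over all other colourings with colours $0$ and $1$. The covariance formula shows that $X$, $X^*$ and $X'$ are independent, and that $X^*$ has the law of $X$.

Let $\lambda=1$. By \eqref{eq:basis} and multilinearity, $G_j+G_j^*$ is obtained from $G_j$ by replacing $X$ with $X+X^*+X'$ inside each Wick product. Conditioning on $X^*$ gives the identity in Part 1. A pattern with fewer than $k$ components gives terms of degree at most $k-1$. A pattern with $k$ components consists of single vertices, so each of its terms in $G_j^*$ has a factor from $X^*$. This proves the bound on the degree.

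Let $k=2$, and let $Z$ and $V$ collect the coordinates of $X$ and $X^*$ indexed by patterns of size one. If $d=1$, the pair is $(\ell(Z),\ell(V))$. If $d=2$, the connected patterns of size two contribute $N$ to $G_j$ and $\lambda N^*+N'$ to $G_j^*$. The disconnected ones contribute $A(\mu+Z,\mu+Z)-\E A(Z,Z)$ and $2A(\mu+Z,V)+\lambda Q(V)$, where $A$ collects their symmetrized coefficients. This is \eqref{eq:dyadic} with $\ell=2A(\mu,\cdot)$, which vanishes if $h=0$. \qed

\subsection{Lemma \ref{lem:max}}

Let $w_m=(u_m,v_m)$, let $\mathcal B$ be the centered ball of radius $\sqrt p$, and fix $\eps\in(0,1)$. We have $\PP(|w_m|^2>(1+\eps)p)=M^{-1-\eps+o(1)}$. Any fixed ball inside $\{|w|^2\leq(1-\eps)p\}$ contains $w_m$ with probability at least $M^{-1+\eps}$ for large $M$. So $\{w_1,\dots,w_M\}$ converges to $\mathcal B$ in probability for the Hausdorff distance, and the limit is $\Lambda=\max_{\mathcal B}|\iota'v+F(u,v)|$.

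Let $w_0=(0,\iota)$. For $w=(u,v)\in\mathcal B$ we have $\iota'v\leq p-|w-w_0|^2/2$. Thus
$$\iota'v+F(w)\leq p+F(w_0)+C|w-w_0|-|w-w_0|^2/2\leq p+F(w_0)+C^2/2,$$
and the value $p+F(w_0)$ is attained at $w_0$. The same argument at $-w_0$ applies to $-\iota'v-F(w)$. \qed

\subsection{Theorem \ref{thm:low}}\label{sub:low}

The first three steps hold for any $\lambda\geq0$. For a polynomial $g$, let $\Delta g(x,x^*)=\{g(x+\lambda x^*)-g(x)\}/\lambda$, extended by continuity to $\lambda=0$.

\paragraph{First step: the block model.} Fix $c>0$, $K>1$, $\delta\in(0,1)$, $M\geq2$ and $\nu>0$. Let $\eta=\delta^{3/2}$ and $L=\sqrt{\log M}$. There is one common group $\mathsf o$, and there are five further groups for each $m\leq2M$. Each group $a$ has a scale $\sigma_a$ and a drift $b_a$:
\begin{center}
\begin{tabular}{lcccccc}
Group $a$ & $\mathsf o$ & $\mathsf a_m$ & $\mathsf b_m$ & $\mathsf o'_m$ & $\mathsf a'_m$ & $\mathsf b'_m$\\ \hline
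$\sigma_a$ & $\eta$ & $\delta/L$ & $1/L$ & $\nu$ & $\nu$ & $\nu$\\
$b_a$ if $m\leq M$ & $0$ & $0$ & $0$ & $-1$ & $1/\delta$ & $1$\\
$b_a$ if $m>M$ & $0$ & $0$ & $0$ & $K$ & $1/\delta$ & $1-\eta Kc$\\ \hline
\end{tabular}
\end{center}
The type of unit $i$ consists of a group $a_i$ and a sign $s_i$. With $\kappa=(\sum_a\sigma_a^2)^{-1/2}$ and $n$ large, let
$$\PP_n(a_i=a,\ s_i=s)=\frac12\Big(\kappa^2\sigma_a^2+\frac{s\kappa b_a}{\sqrt n}\Big).$$
This satisfies Assumption \ref{as:dgp}-(i), with a step function $h_n$ that does not depend on $n$. Let $E_m$ consist of the ordered pairs
$$(\mathsf a_m,\mathsf b_m),\quad(\mathsf a_m,\mathsf a'_m),\quad(\mathsf b'_m,\mathsf b_m),\quad(\mathsf o,\mathsf o'_m),\quad\text{and also }(\mathsf o,\mathsf b_m)\text{ if }m\leq M.$$
The sets $E_m$ are disjoint. If $(a_i,a_j)\in E_m$, let $Y_{i,j}=(2m,2m+1)$ when $s_is_j=1$, and $Y_{i,j}=(2m+1,2m)$ when $s_is_j=-1$. If $(a_i,a_j)$ belongs to no $E_m$, let $Y_{i,j}=(0,0)$.

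Each pair in $E_m$ contains a group with zero drift, so $s_is_j$ is a fair sign given such a pair. The group probabilities do not depend on $n$. Hence the distribution of $Y_{1,2}$ does not depend on $n$, and its two components have the same distribution.

\paragraph{Second step: $n\to\infty$, then $\nu\to0$.} For $t\in[2m,2m+1)$ we have $f_t(Y_{i,j})=s_is_j\ind\{(a_i,a_j)\in E_m\}$. For all other $t$, $f_t(Y_{i,j})=0$. Define
$$X_{n,a}=\frac1{\kappa\sqrt n}\sum_is_i\ind\{a_i=a\},\qquad X^*_{n,a}=\frac1{\kappa\sqrt n}\sum_i\xi_is_i\ind\{a_i=a\},$$
and $g_m(X)=\sum_{(a,a')\in E_m}X_aX_{a'}$. The two groups in a pair are distinct, so there are no diagonal terms, and exactly
\begin{equation}\label{eq:exact}
\frac{n-1}{\kappa^2}\,(T_n,T_n^*)=\Big(\max_m|g_m(X_n)|,\ \max_m|\Delta g_m(X_n,X_n^*)|\Big).
\end{equation}
Apply Lemma \ref{lem:wick} with a basis that contains the orthonormal functions $s_i\ind\{a_i=a\}/(\kappa\sigma_a)$ of $U_{\{i\}}$. It gives $X_{n,a}\to b_a+\sigma_aZ_a$ and $X^*_{n,a}\to\sigma_aV_a$, jointly over groups and copies of the weights. The $Z_a$ and $V_a$ are independent and standard normal, and the $Z_a$ are the data.

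Now let $\nu\to0$ in this limit. Write
$$x=Z_{\mathsf o},\quad x^*=V_{\mathsf o},\quad u_m=(Z_{\mathsf a_m},Z_{\mathsf b_m})/L,\quad v_m=(V_{\mathsf a_m},V_{\mathsf b_m})/L.$$
The terms in the two maxima of \eqref{eq:exact} become
\begin{equation}\label{eq:terms}
\iota'u_m+\delta u_{m1}u_{m2}+\eta R_m\quad\text{and}\quad\iota'v_m+\delta(u_{m1}v_{m2}+u_{m2}v_{m1}+\lambda v_{m1}v_{m2})+\eta R_m^*,
\end{equation}
where
\begin{align*}
R_m&=x(u_{m2}-1), & R_m^*&=xv_{m2}+x^*(u_{m2}+\lambda v_{m2}-1) &&\text{if }m\leq M,\\
R_m&=K(x-cu_{m2}), & R_m^*&=K(x^*-cv_{m2}) &&\text{if }m>M.
\end{align*}

\paragraph{Third step: $M\to\infty$.} Condition on $(x,x^*)$ and apply Lemma \ref{lem:max}, with $p=2$, to each of the two families. For the first maximum, exchange the roles of $u$ and $v$. The maxima converge in probability to a function $T_\delta$ of $x$ and a function $T_\delta^*$ of $(x,x^*)$. For fixed $(x,x^*)$, the Lipschitz constants are $O(\delta)$ as $\delta\to0$. Moreover $\eta=o(\delta)$, and the terms in $\delta$ take the same nonnegative value at both extremes. Therefore
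\begin{align}
T_\delta&=2+\delta+\eta\max\{0,K(x-c)\}+O(\delta^2),\label{eq:T}\\
T_\delta^*&=2+\lambda\delta+O(\eta),\label{eq:Tl}\\
T_\delta^*&=2+\delta+\eta\max\{x,K(x^*-c)\}+O(\delta^2)\qquad\text{if }\lambda=1.\label{eq:T1}
\end{align}

\paragraph{Fourth step: conclusion.} Let $\lambda=1$. The value of $\rlo_\alpha$ does not change when the same increasing affine map is applied to both arguments. Subtract $2+\delta$ and divide by $\eta$. Since $\delta^2=o(\eta)$, \eqref{eq:T} and \eqref{eq:T1} show that the resulting pair converges, as $\delta\to0$, to
$$T=\max\{0,K(x-c)\},\qquad T^*=\max\{x,K(x^*-c)\}.$$
Applying Lemma \ref{lem:p} to each of the four limits gives
\begin{equation}\label{eq:chain}
\liminf_{\delta\to0}\ \liminf_{M\to\infty}\ \liminf_{\nu\to0}\ \liminf_{n\to\infty}\ \PP_n(T_n>c_n(\alpha))\geq\rlo_\alpha(T,T^*).
\end{equation}
Take $c>\Phi^{-1}(1-\alpha)$. If $x<0$, then $T=0$ and $\PP(T^*\geq T\mid x)=1-\Phi(c)<\alpha$. If $x>cK/(K-1)$, then $T=K(x-c)>x$ and $\PP(T^*\geq T\mid x)=1-\Phi(x)<\alpha$. So
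$$\rlo_\alpha(T,T^*)\geq\frac12+1-\Phi\Big(\frac{cK}{K-1}\Big).$$
This exceeds $1/2+\alpha-\eps/2$ when $c$ is close to $\Phi^{-1}(1-\alpha)$ and $K$ is large. By \eqref{eq:chain}, we can then fix $\delta$, $M$ and $\nu$, in this order, so that the theorem holds. \qed

\subsection{Theorem \ref{thm:up}}\label{sub:up}

The claimed bounds are continuous in $\alpha$. It thus suffices to prove them for $\rlo_\alpha(\|G\|,\|G^*\|)$, with $(G,G^*)$ as in Lemma \ref{lem:red}. The variable $\|G\|$ has no atoms. Given $\beta\in(0,1)$, choose $t$ with $\PP(\|G\|\geq t)=\beta$. Let $H$ be the conditional probability of $\{\|G^*\|\geq t\}$ given the data, and let $\mathcal R=\{H<\alpha\}$. If $\|G\|<t$, the conditional probability of $\{\|G^*\|\geq\|G\|\}$ is at least $H$. Hence
\begin{equation}\label{eq:start}
\rlo_\alpha(\|G\|,\|G^*\|)\leq\beta+\PP(\mathcal R).
\end{equation}
This holds for all $k$ and $\lambda$.

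For $k=2$, write the second expression in \eqref{eq:dyadic} as $G^*(Z,V,N^*,N')$. Then $H=H(Z)$, where $H(z)=\PP(\|G^*(z,V,N^*,N')\|\geq t)$. Let $\widetilde G=\ell(V)+Q(V)+N^*$, which has the law of $G$. Take $\lambda=1$ and $\beta=2\alpha$. For every $z$,
$$2\widetilde G=G^*(z,V,N^*,N')+G^*(-z,V,N^*,-N').$$
If $\|\widetilde G\|\geq t$, one of the two terms has norm at least $t$. As $N'$ is symmetric, $H(z)+H(-z)\geq2\alpha$. So the events $\{H(Z)<\alpha\}$ and $\{H(-Z)<\alpha\}$ are disjoint, and $\PP(\mathcal R)\leq1/2$. Part 1 follows from \eqref{eq:start}.

Suppose now that $h=0$. If $\ell=0$, then
$$2\widetilde G=G^*(z,V,N^*,N')+G^*(z,-V,N^*,-N'),$$
so $H(z)\geq\alpha$ for every $z$. Otherwise $G^*=\widetilde G$ and $H=2\alpha$. In both cases $\mathcal R$ is empty, which proves Part 2. \qed

\section{Proofs of the extensions}\label{app:ext}

\subsection{Theorem \ref{thm:lambda}}

For Part 1, use the model of Section \ref{sub:low}. By \eqref{eq:T} and \eqref{eq:Tl}, $(T_\delta-2,T_\delta^*-2)/\delta$ converges to the constant pair $(1,\lambda)$. So \eqref{eq:chain} holds with right-hand side $\rlo_\alpha(1,\lambda)=1$.

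For Part 2, we keep the notation of Section \ref{sub:up} and start from \eqref{eq:start}. Let $\rho=\PP(\mathcal R)$, which we may assume positive, and let $\bar z=\E[Z\mid\mathcal R]$. By Jensen's inequality,
$$e^{|\bar z|^2}\leq\E[e^{\bar z'Z}\mid\mathcal R]\leq e^{|\bar z|^2/2}/\rho,\qquad\text{so that}\qquad|\bar z|^2\leq2\log(1/\rho).$$

\paragraph{First step: $H(\bar z)$ is small.} Let $\theta$ be a unit vector and $\zeta=\theta'(Z-\bar z)$. Then $\E[\zeta\ind_{\mathcal R}]=0$ and $\E[\zeta^2\ind_{\mathcal R}]\leq\E(\theta'Z)^2=1$. The density of $\zeta$ is at most $1/2$, so $\PP(|\zeta|\leq\rho/2)\leq\rho/2$. Therefore
$$\E[\max(\zeta,0)\ind_{\mathcal R}]=\tfrac12\E[|\zeta|\ind_{\mathcal R}]\geq\rho^2/8.$$
By the Cauchy--Schwarz inequality, $\PP(\mathcal R\cap\{\zeta\geq0\})\geq\rho^4/64$.

Fix $(V,N^*,N')$ such that $\|G^*(\bar z,V,N^*,N')\|\geq t$. Since $G^*$ is affine in $z$, the same inequality holds on a closed half-space whose boundary contains $\bar z$. By Fubini's theorem,
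$$H(\bar z)\,\rho^4/64\leq\PP(\mathcal R\cap\{\|G^*\|\geq t\})\leq\alpha\rho.$$
Let $\Gamma(v)=\ell(v)+2A(\bar z,v)+\lambda\{Q(v)+N^*\}$, so that $G^*(\bar z,V,N^*,N')=\Gamma(V)+N'$. By symmetry of $N'$,
\begin{equation}\label{eq:gamma}
\PP(\|\Gamma(V)\|\geq t)\leq2H(\bar z)\leq128\,\alpha/\rho^3.
\end{equation}

\paragraph{Second step: a convex combination.} Let $a=1/(\lambda-1)$. We have
$$\Gamma(V-a\bar z)-\Gamma(-V-a\bar z)=2\ell(V)+4(1-a\lambda)A(\bar z,V)=2\ell(V)-4aA(\bar z,V).$$
It follows that
\begin{equation}\label{eq:three}
\widetilde G=\frac1\lambda\,\Gamma(V)+\frac{\lambda-1}{2\lambda}\,\Gamma(V-a\bar z)+\frac{\lambda-1}{2\lambda}\,\{-\Gamma(-V-a\bar z)\}.
\end{equation}
The three coefficients are positive and sum to one. So if $\|\widetilde G\|\geq t$, one of the three vectors has norm at least $t$.

\paragraph{Third step: conclusion.} The density of $\pm V-a\bar z$ with respect to the law of $V$ has $L^2$ norm $e^{a^2|\bar z|^2/2}\leq\rho^{-a^2}$. By \eqref{eq:gamma}, \eqref{eq:three} and the Cauchy--Schwarz inequality,
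$$\beta\leq3\rho^{-a^2}(128\,\alpha/\rho^3)^{1/2}\leq34\sqrt\alpha\,\rho^{-a^2-3/2}.$$
Choose $\beta=(34\sqrt\alpha)^{2/(5+2a^2)}$. If $\beta<1$, the last display gives $\rho\leq\beta$, and \eqref{eq:start} gives the bound $2\beta$. If $\beta\geq1$, that bound is trivial. Finally, $2\beta\leq2\cdot34^{2/5}\alpha^{1/(5+2a^2)}\leq9\alpha^{1/(5+2a^2)}$. \qed

\subsection{Theorem \ref{thm:k}}

\paragraph{First step: realizing polynomials.} Let $g$ be a vector of centered polynomials of degree at most $k$ in finitely many independent standard normal variables $Z_2,Z_3,\dots$. Write it as a finite sum $g=\sum_{\bm m}b_{\bm m}\wick{Z_{m_1}\cdots Z_{m_j}}$, where the length $j$ of $\bm m$ lies between $1$ and $k$. For $B>0$, take $h_n=B\psi_1$, $Y_{\bi}=(U_{\{i_1\}},\dots,U_{\{i_k\}})$ and
$$f(y)=\sum_{\bm m}b_{\bm m}B^{j-k}\prod_{l\leq j}\psi_{m_l}(y_l)\prod_{l>j}\psi_1(y_l).$$
Assumption \ref{as:dgp} holds, because $\E_n\psi_m(U_{\{1\}})=0$ for $m\geq2$. Apply Lemma \ref{lem:wick} to $n^{k/2}(\Pn f,\Bn f)$, and then let $B\to\infty$. The factors $B^{j-k}\wick{(B+Z_1+\lambda V_1)^{k-j}}$ tend to one as polynomials in $\lambda$. The limit is therefore $G=g$ and
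$$G^*=\frac1\lambda\sum_{\bm m}b_{\bm m}\Big(\wick{\textstyle\prod_l(Z_{m_l}+\lambda V_{m_l})}-\wick{\textstyle\prod_lZ_{m_l}}\Big),$$
extended by continuity to $\lambda=0$. If $g$ is multilinear, $G^*=\Delta g(Z,V)$. By Lemma \ref{lem:p}, $\Size_{k,\lambda}(\alpha)\geq\rlo_\alpha(\|G\|,\|G^*\|)$. By the same lemma, this lower bound extends to limits of such pairs, after common increasing affine maps.

\paragraph{Second step: lower bounds.} Suppose that $\lambda\neq1$ and let $s$ be the sign of $1-\lambda$. With $u_m$ as in Lemma \ref{lem:max} for $p=3$, take $g_m=\iota'u_m+s\delta u_{m1}u_{m2}u_{m3}$ for $m\leq M$. As $M\to\infty$, $\|G\|$ and $\|G^*\|$ converge to constants of the form $3+s\delta+O(\delta^2)$ and $3+s\lambda^2\delta+O(\delta^2)$. For small $\delta$ the second is strictly smaller. This proves Part 1.

Suppose that $\lambda=1$. Let $r(x)$ be a centered polynomial of degree at most $k-1$ in a standard normal vector $x$ that is independent of the $u_m$. With $p=2$ and $\eta=\delta^{3/2}$, take
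$$g_m=\iota'u_m+\delta u_{m1}u_{m2}+\eta\,r(x)(u_{m2}-1),\qquad m\leq M.$$
Wick products factorize over independent variables. So the coordinates of $G$ and $G^*$ are given by \eqref{eq:terms}, with
$$R_m=r(x)(u_{m2}-1),\qquad R_m^*=\tilde r(x,x^*)(u_{m2}+v_{m2}-1)-r(x)(u_{m2}-1)$$
for some polynomial $\tilde r$. At $u_m=\iota$ we have $R_m=0$, and at $(u_m,v_m)=(0,\iota)$ we have $R_m^*=r(x)$. By Lemma \ref{lem:max}, the two norms converge as $M\to\infty$ to $2+\delta+O(\delta^2)$ and $2+\delta+\eta r(x)+O(\delta^2)$. Subtracting $2+\delta$, dividing by $\eta$ and letting $\delta\to0$ gives the pair $(0,r(x))$, with data $x$. Hence $\Size_{k,1}(\alpha)\geq\PP(r(x)<0)$, and the lower bound in Part 2 follows.

\paragraph{Third step: upper bound.} Use \eqref{eq:start} with $\beta=\alpha+\sqrt\alpha$. We may assume $\beta<1$, since the claim is trivial otherwise. The event $\mathcal E=\{\|g(X^*)\|\geq t\}$ has probability $\beta$ and is independent of the data. Condition on a value of $X^*$ in this event. By Lemma \ref{lem:red}.1, some coordinate of $G^*$ or of $-G^*$ is a Gaussian polynomial of degree at most $k-1$ with mean at least $t$. Thus $\PP(\|G^*\|<t\mid X^*)\leq\vartheta_{k-1}$ on $\mathcal E$. It follows that
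$$\vartheta_{k-1}\,\beta\geq\PP(\mathcal R\cap\mathcal E\cap\{\|G^*\|<t\})\geq\PP(\mathcal R)(\beta-\alpha).$$
So $\PP(\mathcal R)\leq\vartheta_{k-1}(1+\sqrt\alpha)$, and $\beta+\PP(\mathcal R)\leq\vartheta_{k-1}+3\sqrt\alpha$.

\paragraph{Fourth step: bounds on $\vartheta_d$.} The first bound is a standard consequence of hypercontractivity, which gives $\|r\|_{L^4}\leq3^{d/2}\|r\|_{L^2}$ for Gaussian polynomials of degree at most $d$ \citep[Chapter 5]{janson}. If $r$ is centered and nonzero, H\"older's inequality yields
$$\E\max(r,0)=\tfrac12\|r\|_{L^1}\geq\tfrac12\|r\|_{L^2}^3/\|r\|_{L^4}^2\geq\tfrac12\,3^{-d}\|r\|_{L^2}.$$
By the Cauchy--Schwarz inequality, $\PP(r>0)\geq9^{-d}/4$. For the second bound, take $r=x_1^2\cdots x_j^2-1$ with $j=\lfloor d/2\rfloor$. By Markov's inequality, $\PP(r\geq0)\leq\E|x_1\cdots x_j|=(2/\pi)^{j/2}$. \qed

\subsection{Theorem \ref{thm:sep}}

In Section \ref{sub:low}, the groups $\mathsf o$, $\mathsf a_m$ and $\mathsf b'_m$ appear only first in the pairs of $E_m$, and the other groups appear only second. Let the rows draw their types from the former groups and the columns from the latter. Use the same formula for the type probabilities, with sample sizes $n_1,n_2$ and separate normalizing constants $\kappa_1,\kappa_2$. The marginal distribution is again fixed and satisfies the null. Identity \eqref{eq:exact} holds with the factor $\sqrt{n_1n_2}/(\kappa_1\kappa_2)$ on its left-hand side. The row sums and the column sums are independent, and Lemma \ref{lem:wick} applies to each. The limit as $\min(n_1,n_2)\to\infty$ is therefore the one found in the second step of Section \ref{sub:low}. The remaining steps of the proofs of Theorems \ref{thm:low} and \ref{thm:lambda}.1 involve only this limit. \qed

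\end{document}
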